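# The Price of Causality in Quantum Action-Dependent Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Korenberg and Pereg gave two single-letter rates for the quantum action-dependent channel: $\mathsf R_{\rm caus}$ for causal channel side information (CSI), and $\mathsf R_{\text{n-c}}$ for non-causal CSI. We determine how far apart they can be. Let $K$ be the logarithm of the output dimension. For classical channels, the two capacities differ by at most $\log(K+1)+4$.

For every $0<\eta<1$, we construct a memory cell with classical input and output, and with an environment entangled with the writer, whose causal capacity is at most $\eta^2(K+37)$ and whose non-causal capacity is at least $\eta K-1$. Conversely, every finite-dimensional action-dependent channel satisfies $\mathsf R_{\text{n-c}}=O\big(\sqrt{K(\mathsf R_{\rm caus}+1)}\big)$.

The regularization of $\mathsf R_{\rm caus}$, which was proposed as the causal capacity, equals the non-causal capacity. For every fixed channel, its $k$-th term is at least $\mathsf R_{\text{n-c}}-O((\log k)^{1/3}k^{-2/3})$. This order is exact for an explicit channel, whereas the classical deficit is $O(k^{-1}\log k)$. Both general bounds concern the single-letter rate $\mathsf R_{\text{n-c}}$, not its regularization.

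## I. Introduction

A transmitter may learn the parameters of its channel as they occur, or all in advance. Shannon [2] found the capacity in the first case, and Gel'fand and Pinsker [3] in the second. Weissman [4] extended both results to parameters that respond to the transmitter's actions. In these classical models, advance knowledge is worth only a few bits. By a result of Li and El Gamal [5], the gain on a channel with $K$-bit outputs is at most $\log(K+1)+4$.

Korenberg and Pereg [1] introduced a quantum version of Weissman's model. Alice's action creates a pure state shared between her and the channel environment, and her share is the side information. They proved the achievability of a causal rate $\mathsf R_{\rm caus}$ and a non-causal rate $\mathsf R_{\text{n-c}}$. They also stated that regularizing each rate gives the corresponding capacity. The two regularizations coincide, however (Proposition 1). The causal statement would thus mean that causality costs nothing, which is false even classically.

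Here we ask how much causality can cost when the side information is quantum. We obtain three results.

1. **A separation.** For an explicit family of measurement channels, the causal capacity is $\eta^2K+O(1)$ and the non-causal capacity is at least $\eta K-1$. The gap can therefore be linear in $K$, exponentially larger than any classical gap. On these channels the causal rate of [1] cannot be improved.
2. **A matching bound.** Every action-dependent channel satisfies $\mathsf R_{\text{n-c}}=O\big(\sqrt{K(\mathsf R_{\rm caus}+1)}\big)$, with a universal constant. For large $K$, the family attains this order throughout the range of causal rates from $1$ to $K$.
3. **The worst-case cost of finite blocks.** Applying the causal formula to blocks of $k$ letters achieves $\mathsf R_{\text{n-c}}$ up to a deficit of $O((\log k)^{1/3}k^{-2/3})$. For one fixed channel this order is necessary, including the logarithm.

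The three results have a common cause. To steer the environment into a useful state, Alice selects that state from a list, and she pays the logarithm of the list size in rate. Classically, she can fit the size to the parameter she observes and pay only the average. A useful quantum state may be a superposition of a part that needs a short list and a part that needs a long one. Fitting the size then destroys the superposition.

Sections II and III give the notation and the model, and Section IV reviews earlier work. Section V states the results. Section VI analyzes the memory cell. Section VII builds a one-shot strategy, which Sections VIII and IX use to prove the general bounds. Section X concludes. Supporting proofs are in the appendices.

## II. Notation and Basic Definitions

### A. Quantum States and Channels

All systems are finite-dimensional, and $\log$ is to base 2. For Hermitian $X$, we write $\{X>t\}$, $\{X=t\}$, and so on for its spectral projectors. The trace, Hilbert–Schmidt and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$. Identity factors in tensor products are omitted.

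A *measurement channel* is a channel with classical output. For a channel with output $B$, we put $K=\log\dim\mathcal H_B$ and assume $K\ge1$.

### B. Information Measures

For positive semidefinite operators, not necessarily normalized, let
$$H(X)=-\operatorname{Tr}X\log X,\qquad D(X\|Y)=\operatorname{Tr}X(\log X-\log Y).$$
The binary entropy is $h_2$. Standard facts, including the Holevo bound and the HSW coding theorem, can be found in [11]. We single out three.

First, operator monotonicity of the logarithm gives, for weights $w_i>0$,
$$D\Big(\sum_iw_iX_i\Big\|q\Big)\ \ge\ \sum_iw_i\big[D(X_i\|q)+(\log w_i)\operatorname{Tr}X_i\big].\tag{1}$$

Second, for states $\omega,q$, a projector $\Pi$ and $\lambda\ge0$,
$$\lambda\operatorname{Tr}\Pi\omega\ \le\ D(\omega\|q)+\log\big(1+2^\lambda\operatorname{Tr}\Pi q\big).\tag{2}$$
This follows by measuring $\Pi$ and applying the classical variational formula for relative entropy.

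Third, the largest Holevo information of an ensemble drawn from a compact set $\mathcal O$ of states equals [10]
$$\min_q\max_{\omega\in\mathcal O}D(\omega\|q).\tag{3}$$

## III. Action-Dependent Coding

We use the model of [1]. An action-dependent channel $\mathcal N\circ T$ consists of an isometry $T_{G\to SS_0}$ and a channel $\mathcal N_{SA\to B}$. Alice supplies the action $G$, receives the CSI $S_0$, and supplies the input $A$. She has no access to the environment $S$. The channel is *without action dependence* if $\dim\mathcal H_G=1$.

**Definition 1 (Codes).** Given a message, Alice prepares a pure state on $G^n$, to which $T^{\otimes n}$ is applied.

- A *non-causal* encoder then applies a message-dependent channel from $S_0^n$ to $A^n$.
- A *causal* encoder keeps a quantum memory. At time $i$, it applies a message-dependent channel to the memory and $S_{0,i}$, producing $A_i$ and an updated memory.

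Bob measures $B^n$. The capacities $C_{\text{n-c}}$ and $C_{\rm caus}$ are the suprema of the rates achievable with vanishing average error.

**Definition 2 (Feasible states).** A state $\rho_{SA}$ is *feasible* if $\rho_S=\operatorname{Tr}_{S_0}T|\sigma_G\rangle\langle\sigma_G|T^\dagger$ for some unit vector $|\sigma_G\rangle$. A finite ensemble $\{p(u,v),\rho^{uv}_{SA}\}$ is *admissible* if $\sum_vp(v|u)\rho_{SA}^{uv}$ is feasible for every $u$.

Since $S_0$ purifies $S$, the feasible states are exactly those produced by an action followed by a channel $S_0\to A$. The rates of [1] are
$$\mathsf R_{\rm caus}=\max I(U;B),\qquad \mathsf R_{\text{n-c}}=\max\big[I(UV;B)-I(V;S|U)\big].$$
The first maximum is over ensembles $\{p(u),\rho^u_{SA}\}$ of feasible states, and the second is over admissible ensembles. Both are attained, by the usual cardinality bounds. Our marginal constraint is averaged over $v$, as it is in the proof and the example of [1].

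The $k$-letter causal rate is
$$\mathsf R^{(k)}=\tfrac1k\,\mathsf R_{\rm caus}(\mathcal N^{\otimes k}\circ T^{\otimes k}).$$

## IV. Related Work

### A. Classical Side Information

Li and El Gamal [5, Sec. V] use their strong functional representation lemma to turn a Gel'fand–Pinsker auxiliary $V$ into a Shannon strategy. The loss is at most $\log(I(V;S)+1)+4$, and an optimal auxiliary has $I(V;S)\le K$. Hence classical channels satisfy
$$C_{\text{n-c}}-C_{\rm caus}\le\log(K+1)+4,\qquad C_{\text{n-c}}-\mathsf R^{(k)}\le\frac{\log(kK+1)+4}{k}.\tag{4}$$
The conditional form of the lemma gives the same bounds with classical actions. Li [12] recently sharpened the constant in the lemma.

Boche, Cai and Nötzel [7] treat a classical parameter and input with a quantum output. They show that the causal capacity is single-letter and that its regularization is the non-causal capacity. Classical parameters are also studied by Pereg [13], with quantum inputs, and by Yao and Jafar [14], with entanglement assistance.

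### B. Quantum Side Information

Anshu, Hayashi and Warsi [6] proved that $\mathsf R_{\text{n-c}}$ is achievable without action dependence. Korenberg and Pereg [1, Theorems 2 and 3] proved $C_{\text{n-c}}\ge\mathsf R_{\text{n-c}}$ and $C_{\rm caus}\ge\mathsf R_{\rm caus}$ in general. The two lower bounds in their memory example differ by up to about $0.019$ bits.

The second part of [1, Theorem 3] asserts that $C_{\rm caus}=\lim_k\mathsf R^{(k)}$. The following routine extension of the results of [7] identifies this limit. It is proved in Appendix C.

**Proposition 1.**

(a) For every action-dependent channel, $\lim_k\mathsf R^{(k)}=\sup_k\mathsf R^{(k)}=C_{\text{n-c}}$.

(b) For a measurement channel without action dependence, $C_{\rm caus}=\mathsf R_{\rm caus}$.

### C. Variable-Length Quantum Compression

Measuring the length of a quantum codeword disturbs it; see, for example, [15]. Hayashi and Matsumoto [9] reduce the disturbance with an unsharp measurement.

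The work closest in spirit to our separation is by Anshu, Garg, Harrow and Yao [8]. They show that transferring a pure state with small error can have an expected communication cost far above the entropy of the source. Their states superpose a fixed vector and a random high-dimensional vector, and we borrow this form in Section VI. Their results concern communication cost and do not compare channel capacities.

## V. Main Results

**Theorem 1 (Separation).** Let $d\ge2$ be an integer, $K=\log d$, and $0<\eta<1$. There is a measurement channel without action dependence, with $2d$ classical inputs, $d$ outputs and an environment of dimension $d+1$, such that
$$\eta^2K-1\ \le\ C_{\rm caus}=\mathsf R_{\rm caus}\ \le\ \eta^2(K+37),$$
$$C_{\text{n-c}}\ \ge\ \mathsf R_{\text{n-c}}\ \ge\ \eta K-h_2(\eta).$$

The proof is in Section VI. At $\eta=1/2$, the two capacities differ by at least $K/4-11$, in contrast with (4). At $\eta=K^{-2/3}$, as $d\to\infty$, the causal capacity tends to zero, while the expression proposed for it in [1] tends to infinity.

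The next theorem allows arbitrary quantum actions, inputs and outputs.

**Theorem 2 (Square-root law).** There is a universal constant $c_0$ such that every action-dependent channel satisfies
$$\mathsf R_{\text{n-c}}\ \le\ c_0\sqrt{K(\mathsf R_{\rm caus}+1)}.$$
In particular, $C_{\rm caus}\ge \mathsf R_{\text{n-c}}^2/(c_0^2K)-1$.

The proof is in Section VIII. The bound does not depend on the dimensions of $G$, $S$, $S_0$ or $A$.

**Corollary 1.** Let $K=\log d\ge37$ and $1\le c\le K$. Over all action-dependent channels with output dimension $d$ and $C_{\rm caus}\le c$,
$$\tfrac12\sqrt{cK}\ \le\ \sup\mathsf R_{\text{n-c}}\ \le\ c_0\sqrt{2cK}.$$

*Proof.* Theorem 2 gives the upper bound. Theorem 1 with $\eta=\sqrt{c/(K+37)}$ gives $\mathsf R_{\text{n-c}}\ge\sqrt{cK/2}-1\ge\frac12\sqrt{cK}$. ∎

We next fix the channel and let the block length grow.

**Theorem 3 (Finite blocks).**

(a) For every action-dependent channel there is a constant $c_1$, depending on the channel, such that
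$$\mathsf R^{(k)}\ \ge\ \mathsf R_{\text{n-c}}-c_1\Big(\frac{\log k}{k^2}\Big)^{1/3}\qquad\text{for all }k\ge2.$$

(b) There is an action-dependent measurement channel, with a binary classical input and six outputs, such that $C_{\text{n-c}}=\mathsf R_{\text{n-c}}=5/3$ and
$$C_{\text{n-c}}-\mathsf R^{(k)}=\Theta\bigg(\Big(\frac{\log k}{k^2}\Big)^{1/3}\bigg)\qquad\text{as }k\to\infty.$$

The proof is in Section IX. The converse in (b) covers all entangled actions and all joint operations on the $k$ CSI systems.

## VI. Memory With Defects in Superposition

A classical memory cell with defects [20] is writable with probability $\eta$. Otherwise, it is stuck at a uniform symbol from $\{1,\dots,d\}$. Let $|0\rangle$ stand for a writable cell and $|j\rangle$ for a cell stuck at $j$. The environment state is
$$\sigma=\eta|0\rangle\langle0|+\frac{1-\eta}{d}\sum_{j=1}^d|j\rangle\langle j|,$$
and Alice holds its purification.

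We make the write operation sensitive to coherence. An input is a pair $x=(j,b)$, with $1\le j\le d$ and $b=\pm1$. Define
$$|\psi_x\rangle=\sqrt\eta\,|0\rangle+b\sqrt{1-\eta}\,|j\rangle,\qquad|\psi_x^\perp\rangle=\sqrt{1-\eta}\,|0\rangle-b\sqrt\eta\,|j\rangle.$$
The channel reads $x$ from $A$, and measures $S$ in the basis formed by these two vectors and the vectors $|j'\rangle$ with $j'\ne0,j$.

- On outcome $\psi_x$, it outputs $j$.
- On outcome $j'$, it outputs $j'$.
- On outcome $\psi_x^\perp$, it outputs a uniform symbol.

### A. Without CSI

Let Alice send $(j,+1)$ with $j$ uniform. The output equals $j$ with probability at least $\langle\psi_x|\sigma|\psi_x\rangle\ge\eta^2$. By Fano's inequality, $\mathsf R_{\rm caus}\ge\eta^2K-1$.

### B. Causal CSI

We show that causal CSI adds at most a constant to this rate. By Proposition 1(b) and (3), it suffices to bound the divergence from uniform of the output distribution $P$ of a feasible state $\rho_{SA}$.

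Put $\tau_x=\langle x|_A\,\rho_{SA}\,|x\rangle_A$. Then $\tau_x\ge0$ and $\sum_x\tau_x=\sigma$. Define
$$\alpha_j=\sum_b\langle0|\tau_{jb}|0\rangle,\qquad\beta_j=\sum_b\langle j|\tau_{jb}|j\rangle,\qquad \epsilon=\sum_x\langle\psi_x^\perp|\tau_x|\psi_x^\perp\rangle.$$
We have $\sum_j\alpha_j=\eta$ and $\beta_j\le1/d$. Also,
$$\epsilon\le2(1-\eta)\sum_j\alpha_j+2\eta\sum_j\beta_j\le4\eta.$$

Expanding $|\psi_{jb}\rangle\langle\psi_{jb}|-|j\rangle\langle j|$ gives
$$P(j)=\frac{1-\eta+\epsilon}{d}+\eta(\alpha_j-\beta_j)+2\sqrt{\eta(1-\eta)}\,\operatorname{Re}\sum_bb\,\langle0|\tau_{jb}|j\rangle.$$
By positivity and Cauchy–Schwarz, the last sum has modulus at most $\sqrt{\alpha_j\beta_j}$.

Set $r_j=dP(j)$, $z_j=\sqrt{d\eta\alpha_j}$ and $y_j=2z_j+3\eta$. Then
$$|r_j-1-z_j^2|\le y_j,\qquad\frac1d\sum_jz_j^2=\eta^2,\qquad\frac1d\sum_jy_j^2\le25\eta^2.\tag{5}$$
Moreover, $r_j\le d$ and $r_j\le(1+z_j)^2+3\eta\le e^{y_j}$.

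If $r_j\le1$, then
$$r_j\ln r_j-r_j+1\le(1-r_j)^2\le y_j^2.$$
If $r_j>1$, then
$$r_j\ln r_j-r_j+1\le(r_j-1)\ln r_j\le(z_j^2+y_j)\ln r_j\le z_j^2\ln d+y_j^2.$$
The $r_j$ have mean one. Averaging over $j$ and using (5), we obtain
$$D(P\|\mathrm{unif})\le\eta^2(K+25\log e)\le\eta^2(K+37).$$

### C. Non-Causal CSI

Take $U$ constant and $V=x$ uniform, with $\rho^x_{SA}=|\psi_x\rangle\langle\psi_x|\otimes|x\rangle\langle x|$. The states $\psi_x$ average to $\sigma$, so this ensemble is admissible. The output is always $j$. Hence $I(V;B)=K$, while
$$I(V;S)=H(\sigma)=h_2(\eta)+(1-\eta)K.$$
The difference is $\eta K-h_2(\eta)$. This proves Theorem 1. ∎

**Remark 1.** If the outcome $\psi_x^\perp$ also produced the output $j$, the channel would be the classical defective cell. Its non-causal capacity is $\eta K$, and by (4) its causal capacity is $\eta K-O(\log K)$. The drop to $\eta^2K$ is caused by the test for coherence between the writable and stuck states.

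## VII. One-Shot Strategy Construction

We now turn an admissible ensemble into feasible states. The construction combines a Poisson codebook as in [5], an encoder obtained by matching purifications as in [1], [6], and an unsharp length measurement in the spirit of [9].

### A. The Length Operator

Fix $u$ and omit it from the notation. We have states $\rho^v_{SA}$ with probabilities $p_v>0$, whose $S$-marginals average to the environment state $\sigma$ of an action. Restrict $\mathcal H_S$ to the support of $\sigma$.

Let $|\psi_v\rangle_{SAR}$ purify $\rho^v_{SA}$. On $\mathcal H_S\otimes\operatorname{supp}\rho^v_{AR}$, define
$$L_v=\log\rho^v_{AR}-\log\sigma_S .$$
This is the logarithm of the relative modular operator. It plays the role of the classical information density. The Schmidt decomposition of $\psi_v$ gives
$$\langle\psi_v|L_v|\psi_v\rangle=D(\rho^v_S\|\sigma),\qquad\langle\psi_v|2^{-L_v}|\psi_v\rangle\le1.\tag{6}$$

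### B. Unsharp Measurement

For a width $s>0$, let $f_s(x)=\sqrt{2/s}\,\sin(\pi x/s)$ on $[0,s]$, and $f_s=0$ elsewhere. This window is familiar from phase estimation [16]. Put
$$|\phi_{v,t}\rangle=f_s(t-L_v)|\psi_v\rangle,\qquad\tau^{v,t}_{SA}=\operatorname{Tr}_R|\phi_{v,t}\rangle\langle\phi_{v,t}|.$$
By (6),
$$\int\|\phi_{v,t}\|^2dt=1,\qquad\int t\,\|\phi_{v,t}\|^2dt=D(\rho_S^v\|\sigma)+\frac s2,\qquad\int2^{-t}\|\phi_{v,t}\|^2dt\le1.\tag{7}$$

Let $\nu_s$ be the squared modulus of the unitary Fourier transform of $f_s$. It is an even probability density with second moment $\|f_s'\|_2^2=\pi^2/s^2$. Applying Plancherel's identity to each pair of eigenvalues of $L_v$ gives
$$\int|\phi_{v,t}\rangle\langle\phi_{v,t}|\,dt=\int\nu_s(\theta)\,e^{i\theta L_v}|\psi_v\rangle\langle\psi_v|e^{-i\theta L_v}\,d\theta.\tag{8}$$
Thus the window adds $s/2$ to the mean length and rotates the state by an angle of order $1/s$. We write $\bar\rho^v=\int\tau^{v,t}dt$ for the disturbed state.

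### C. Codebook

Fix $a\ge0$ and a bounded interval $J$ outside which all the $\phi_{v,t}$ vanish. Let $\{(v_i,t_i)\}$ be a Poisson process with intensity $p_v2^{t+a}dt$, $t\in J$. Define
$$w_i=2^{-t_i-a},\qquad\Phi_{SA}=\sum_iw_i\,\tau_{SA}^{v_i,t_i}.$$
Campbell's formula [21] gives, for integrable $F$,
$$\mathbb E\sum_iw_iF(v_i,t_i)=\sum_vp_v\int_JF(v,t)\,dt.\tag{9}$$

### D. Encoder

Let $\varepsilon$ be the minimum of $\|\Phi_{SA}-\rho_{SA}\|_1$ over states with $\rho_S=\sigma$. Alice prepares a minimizer, which is feasible. The next lemma, proved in Appendix A, shows that it is close to $\Phi$.

**Lemma 1 (Covering).** If $s\ge5$, then $\mathbb E\,\varepsilon^2\le10\cdot2^{-a/2}$.

### E. Rate Bound

Take a minimizer in (3) for the set of outputs of all feasible states, and let $q$ be its equal mixture with the maximally mixed state. By operator monotonicity,
$$q\ge2^{-K-1}\mathbb 1,\qquad D(\mathcal N(\rho)\|q)\le\mathsf R_{\rm caus}+1\quad\text{for every feasible }\rho.\tag{10}$$

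The following bound is proved in Appendix B.

**Lemma 2 (One-shot rate).** Consider an admissible ensemble for which the spectrum of each $L_{uv}$ has diameter at most $\ell$. For every $s\ge5$,
$$\mathsf R_{\rm caus}\ \ge\ I(UV;B)_{\bar\rho}-I(V;S|U)_\rho-\frac s2-\log(\ell+s)-4\log(K+2)-7.$$

## VIII. Proof of Theorem 2

The non-causal rate is bounded by the expected difference of two operators that need not commute. We split this difference into scales. A large contribution at any one scale will yield a good causal strategy.

### A. Decomposition Into Scales

Take an optimal admissible ensemble, with outputs $\omega_B^{uv}$, and let $q$ be as in (10). Since $I(UV;B)\le\sum p(u,v)D(\omega_B^{uv}\|q)$, some $u$ satisfies
$$\mathsf R_{\text{n-c}}\le\sum_vp_v\big[D(\omega_B^v\|q)-D(\rho_S^v\|\sigma)\big].\tag{11}$$
Fix this $u$, and use the notation of Section VII.

Dilate $\mathcal N$ to an isometry $SA\to BE$, and regard $\psi_v$ as a vector on $BER$, with marginal $\omega^v_{ER}$ on $ER$. On $\mathcal H_B\otimes\operatorname{supp}\omega^v_{ER}$, define
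$$M_v=\log\omega_{ER}^v-\log q_B .$$
Extend $L_v$ and $M_v$ by zero to all of $BER$. Then $M_v\le K+1$, and the bracket in (11) equals $\langle\psi_v|M_v-L_v|\psi_v\rangle$.

For projectors $P,Q$, expanding $(P+Q-\mathbb 1)^2\ge0$ gives $P+Q-\mathbb 1\le PQ+QP$. Take $P=\{L_v\le t\}$ and $Q=\{M_v>t\}$, and integrate over $t$. This gives
$$\langle\psi_v|M_v-L_v|\psi_v\rangle\le2\operatorname{Re}\sum_{\mu,\lambda}(\mu-\lambda)_+\,\langle\psi_v|\{M_v=\mu\}\{L_v=\lambda\}|\psi_v\rangle.\tag{12}$$

Let $g_s=s^{-1/2}1_{[s,2s]}$ and $\kappa=g_1*f_1$. The function $\kappa$ is nonnegative and supported on $[1,3]$, and $(g_s*f_s)(x)=\kappa(x/s)$. Put $\gamma=\int\kappa(y)y^{-2}dy$, a positive universal constant. A change of variables gives
$$(\mu-\lambda)_+=\frac1\gamma\int_0^\infty\!ds\int dt\;g_s(\mu-t)f_s(t-\lambda).$$

For each $s$, define $|\chi_{v,t}\rangle=g_s(M_v-t)|\psi_v\rangle$. Then $\int\|\chi_{v,t}\|^2dt=1$, and $\chi_{v,t}=0$ for $t>K+1-s$. By (11) and (12),
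$$\mathsf R_{\text{n-c}}\le\frac2\gamma\int_0^\infty\Upsilon(s)\,ds,\qquad\Upsilon(s):=\sum_vp_v\int|\langle\chi_{v,t}|\phi_{v,t}\rangle|\,dt.\tag{13}$$
Cauchy–Schwarz and the first and third relations in (7) give
$$\Upsilon(s)\le\min\{1,\,2^{(K+1-s)/2}\}.\tag{14}$$

### B. A Test for One Scale

Fix $s\ge5$, and draw the codebook with $a=s/4$.

We first express $\chi_{v,t}$ through an operator on Bob's system. Write the Schmidt decomposition $\psi_v=\sum_j\sqrt{\omega_j}\,|e_j\rangle_B|e_j'\rangle_{ER}$, with $\omega_j>0$. The vector $\chi_{v,t}$ has the form $\sum_j|\zeta_j\rangle_B|e_j'\rangle_{ER}$. The operator $X_{v,t}=\sum_j\omega_j^{-1/2}|\zeta_j\rangle\langle e_j|$ on $B$ satisfies
$$X_{v,t}\psi_v=\chi_{v,t},\qquad\operatorname{Tr}qX_{v,t}X_{v,t}^\dagger=\langle\chi_{v,t}|2^{-M_v}|\chi_{v,t}\rangle\le2^{-t-s}\|\chi_{v,t}\|^2.$$

Abbreviate the index $(v_i,t_i)$ by $i$, and define
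$$\Xi=\sum_iX_iX_i^\dagger,\qquad\Pi=\{\Xi>2^{-s/2}\}.$$
By (9), $\mathbb E\operatorname{Tr}q\Xi\le2^{a-s}=2^{-3s/4}$. Since $\Pi\le2^{s/2}\Xi$ and $X_iX_i^\dagger\le\Xi$,
$$\mathbb E\operatorname{Tr}q\Pi\le2^{-s/4},\qquad\|(\mathbb 1-\Pi)X_i\|\le2^{-s/4}.\tag{15}$$

The second bound implies
$$|\langle\chi_i|\phi_i\rangle|\le\|\chi_i\|\,\|\Pi\phi_i\|+2^{-s/4}\|\phi_i\|\,1\{t_i\le K+1\}.$$
Multiply by $w_i$, sum, and take expectations. By (9) and Cauchy–Schwarz,
$$\Upsilon(s)\le\big(\mathbb E\operatorname{Tr}\Pi\,\mathcal N(\Phi)\big)^{1/2}+2^{-s/4}\sum_vp_v\int_{-\infty}^{K+1}\|\phi_{v,t}\|\,dt.\tag{16}$$
By (7), the square of the last integral is at most
$$\int(1+2^{-t})\|\phi_{v,t}\|^2dt\cdot\int_{-\infty}^{K+1}\frac{dt}{1+2^{-t}}\le2(K+2).$$

To bound the first term of (16), apply (2) with $\lambda=s/4$ to the output of the encoder's feasible state. By (10),
$$\frac s4\big(\operatorname{Tr}\Pi\,\mathcal N(\Phi)-\varepsilon\big)\le\mathsf R_{\rm caus}+1+\log\big(1+2^{s/4}\operatorname{Tr}q\Pi\big).$$
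Jensen's inequality, (15) and Lemma 1 now give
$$\mathbb E\operatorname{Tr}\Pi\,\mathcal N(\Phi)\le\frac{4(\mathsf R_{\rm caus}+2)}s+4\cdot2^{-s/16}.$$
Hence, for $s\ge5$,
$$\Upsilon(s)\le2\sqrt{\frac{\mathsf R_{\rm caus}+2}{s}}+2\cdot2^{-s/32}+2^{-s/4}\sqrt{2(K+2)}.\tag{17}$$

### C. Summing the Scales

Use (17) for $5\le s\le K+1$, and (14) for all other $s$. Then
$$\int_0^\infty\Upsilon(s)\,ds\le4\sqrt{(\mathsf R_{\rm caus}+2)(K+1)}+\frac{4\sqrt{2(K+2)}+66}{\ln2}+5.$$
Since $K\ge1$, the theorem follows from (13). ∎

## IX. Proof of Theorem 3

### A. Achievability Proof

Fix an ensemble attaining $\mathsf R_{\text{n-c}}$, and apply Lemma 2 to its $k$-fold product. Constants in this subsection may depend on the channel and the ensemble.

The length operator of a product state is $L=\sum_iL_{u_iv_i}$. Its spectrum has diameter $O(k)$ and at most $(k+1)^{n_0}$ points, where $n_0$ is the total number of single-letter eigenvalues. Therefore
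$$k\mathsf R^{(k)}\ge I(U^kV^k;B^k)_{\bar\rho}-kI(V;S|U)_\rho-O(s+\log k).\tag{18}$$

Let $\iota(\theta)$ be the single-letter value of $I(UV;B)$ when each $\psi_{uv}$ is replaced by $e^{i\theta L_{uv}}\psi_{uv}$. By (8), $\bar\rho$ is the $\nu_s$-mixture of the $k$-fold products of these rotated ensembles.

For fixed $(u^k,v^k)$, the vectors $e^{i\theta L}\psi$ span a space of dimension at most $(k+1)^{n_0}$. By data processing for the Holevo information, mixing over $\theta$ raises the conditional output entropy by at most $n_0\log(k+1)$. By concavity, it does not lower the unconditional output entropy. Thus
$$I(U^kV^k;B^k)_{\bar\rho}\ge k\int\nu_s(\theta)\,\iota(\theta)\,d\theta-n_0\log(k+1).\tag{19}$$

The function $\iota$ is a finite linear combination of entropies of density matrices that depend analytically on $\theta$. By Rellich's theorem [18, Ch. II, §6], the eigenvalues of an analytic Hermitian family in one real parameter can be chosen analytic. Near $\theta=0$ there are two cases.

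- An eigenvalue that is positive at $0$ contributes a smooth term to the entropy.
- An eigenvalue that vanishes at $0$ is $O(\theta^2)$, because it is nonnegative. It contributes $O(\theta^2\log(1/|\theta|))$.

Since $\iota$ is also bounded, there is a constant $c'$ such that, for all $\theta\neq0$,
$$\iota(\theta)+\iota(-\theta)\ge2\iota(0)-c'\,\theta^2\log(2+1/|\theta|).$$
The function $\theta^2\log(2+1/|\theta|)$ increases with $|\theta|$, so it is at most $(\theta^2+s^{-2})\log(2+s)$. As $\nu_s$ is even and has second moment $\pi^2/s^2$,
$$\int\nu_s(\theta)\,\iota(\theta)\,d\theta\ge\iota(0)-O(s^{-2}\log s).$$

Together with (18) and (19), this gives
$$k\mathsf R^{(k)}\ge k\mathsf R_{\text{n-c}}-O\Big(s+\frac{k\log s}{s^2}+\log k\Big).$$
Choosing $s=5(k\log k)^{1/3}$ proves part (a). ∎

### B. Converse Proof

*The channel.* The environment consists of a six-level register and a qubit. The action isometry copies the basis label $z\in\mathbb Z_6$ of $G$ into the register and into $S_0$. Independently, it prepares the qubit in the state $\sigma=\operatorname{diag}(2/3,1/3)$, with a purification in $S_0$.

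The channel reads the register value $Z$ and an input bit $X=x$. It then tests whether the qubit is in the state
$$|\psi_x\rangle=\sqrt{2/3}\,|0\rangle+(-1)^x\sqrt{1/3}\,|1\rangle.$$
If the test passes, set $F=0$ and $W=3x$. Otherwise, set $F=1$ and draw $W$ uniformly from $\{3x+1,3x+2\}$. The output is $Y=Z+W \bmod 6$.

Take $U=z$ and $V=x$ independent and uniform, with the qubit in the state $\psi_x$. This ensemble is admissible and gives
$$\mathsf R_{\text{n-c}}\ge\log6-h_2(1/3)=5/3.$$
We will show that, for large $k$,
$$k\mathsf R^{(k)}\le\tfrac53k-\Omega\big((k\log k)^{1/3}\big).\tag{20}$$
Part (b) then follows from Proposition 1(a) and part (a).

*Step 1: three sources of loss.* Consider any feasible state for $k$ uses, and condition on $Z^k$. The qubits remain in the state $\sigma^{\otimes k}$. The input strings $x\in\{0,1\}^k$ define a decomposition $\sigma^{\otimes k}=\sum_x\tau_x$ with $\tau_x\ge0$. Since $H(Y^k)\ge H(W^k|Z^k)$,
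$$k\mathsf R^{(k)}\le k\log6-\min_{\{\tau_x\}}H(W^k).\tag{21}$$

Fix a decomposition. Let $\tau'_x$ be $\tau_x$ conjugated by a phase flip on each qubit with $x_i=1$. Then $\tau_x'\le\sigma^{\otimes k}$, and every test becomes a measurement in the basis $\{\psi_0,\psi_0^\perp\}$. Let $\Delta$ dephase in the resulting product basis, and let $N$ count the factors $\psi_0^\perp$. Define
$$\mathsf t=-\sum_xD(\tau'_x\|\sigma^{\otimes k}),\qquad\mathsf c=\sum_xD(\tau'_x\|\Delta\tau'_x),\qquad\mathsf m=\sum_x\operatorname{Tr}N\tau'_x.$$
All three are nonnegative.

We have $H(W^k)=H(X^kF^k)+\mathsf m$ and $H(X^kF^k)=\sum_xH(\tau_x')+\mathsf c$. Phase flips commute with $\sigma$, so $\sum_xH(\tau'_x)=kh_2(1/3)+\mathsf t$. Hence
$$H(W^k)=kh_2(1/3)+\mathsf t+\mathsf c+\mathsf m.\tag{22}$$

Put $\theta=1/(10(\mathsf t+2))$, and let $k\ge16$. If $\mathsf m>\sqrt k/1000$ or $k\theta^2<200$, then $\mathsf t+\mathsf m=\Omega(\sqrt k)$ for large $k$, which is more than we need. We may therefore assume
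$$\mathsf m\le\sqrt k/1000,\qquad k\theta^2\ge200.\tag{23}$$

*Step 2: a small $\mathsf t$ forces invariance under a rotation.* This step is related to entanglement-spread arguments [17].

Let $\xi_x$ purify $\tau'_x$, with marginal $\hat\tau_x$ on the purifying system. Define the unit vector $\xi=\bigoplus_x\xi_x$ and the operator
$$\Lambda=\bigoplus_x\big(\log\sigma^{\otimes k}-\log\hat\tau_x\big),$$
with each purifying system restricted to the support of $\hat\tau_x$. Then $\langle\xi|\Lambda|\xi\rangle=\mathsf t$. Since $\tau'_x\le\sigma^{\otimes k}$,
$$\langle\xi|2^{-\Lambda}|\xi\rangle=\sum_x\operatorname{Tr}\big[(\sigma^{\otimes k})^{-1}\tau_x'^{\,2}\big]\le\sum_x\operatorname{Tr}\tau'_x=1.$$

The inequality $|y|\le y+2\cdot2^{-y}$ gives $\langle\xi|\,|\Lambda|\,|\xi\rangle\le\mathsf t+2$. Using $\cos y\ge1-|y|$, we obtain
$$|\langle\xi|e^{i\theta\Lambda}|\xi\rangle|\ge0.9.\tag{24}$$
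The operator $e^{i\theta\Lambda}$ is the tensor product of $\mathsf U^{\otimes k}$, where $\mathsf U=e^{i\theta\log\sigma}$, with a unitary on the remaining systems.

*Step 3: states with few collective excitations are not invariant.* Let $\mathsf D=\operatorname{diag}(1,\frac12)$ in the basis $\{\psi_0,\psi_0^\perp\}$. Since $|\langle\psi_0^\perp|\mathsf U|\psi_0\rangle|^2=\frac89\sin^2(\theta/2)$,
$$\|\mathsf{DUD}\|_2^2=\tfrac{17}{16}-\tfrac12\sin^2(\theta/2).$$
The smaller singular value of $\mathsf{DUD}$ is at least $1/4$. Hence
$$\|\mathsf{DUD}\|^2\le1-\tfrac12\sin^2(\theta/2)\le e^{-\theta^2/10}.$$
On $n$ qubits, let $\Pi_r$ project onto the strings with at most $r$ factors $\psi_0^\perp$. Inserting $\mathsf D^{\otimes n}$ and its inverse on both sides gives
$$\|\Pi_r\mathsf U^{\otimes n}\Pi_r\|\le4^re^{-n\theta^2/20}.\tag{25}$$

We use the total-spin decomposition
$$(\mathbb C^2)^{\otimes k}=\bigoplus_{0\le j\le k/2}\operatorname{Sym}^{k-2j}(\mathbb C^2)\otimes\mathcal K_j,\qquad\dim\mathcal K_j=\binom kj-\binom k{j-1}.$$
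Permutations act on the spaces $\mathcal K_j$. On the $j$-th block, $\mathsf U^{\otimes k}$ acts as $(\det\mathsf U)^j\,\mathsf U^{\otimes(k-2j)}$. Also $N=j+\hat n$, where $\hat n$ counts the factors $\psi_0^\perp$ in the symmetric part.

Set $r=k\theta^2/120$, and split the identity into
$$P_1=\{N\le\sqrt k,\ \hat n\le r\},\qquad P_2=\{N\le\sqrt k,\ \hat n>r\},\qquad P_3=\{N>\sqrt k\}.$$
The blocks that meet $P_1$ have $k-2j\ge k/2$. By (25) and (23),
$$\|P_1\mathsf U^{\otimes k}P_1\|\le4^re^{-k\theta^2/40}\le e^{-k\theta^2/80}\le0.1.$$
Now (24) gives $0.9\le0.1+2\|(\mathbb 1-P_1)\xi\|$. Markov's inequality and (23) give $\|P_3\xi\|^2\le10^{-3}$. Therefore
$$\sum_x\operatorname{Tr}P_2\tau'_x=\|P_2\xi\|^2\ge0.15.\tag{26}$$

*Step 4: collective excitations cost entropy.* The projector $P_2$ commutes with permutations, so its diagonal entry at a basis string depends only on the weight $m$ of that string. Put $b=\lfloor r\rfloor+1$. The entry vanishes unless $b\le m\le\sqrt k$, in which case it equals
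$$\binom km^{-1}\sum_{j\le m-b}\dim\mathcal K_j=\binom k{m-b}\Big/\binom km\le\Big(\frac2{\sqrt k}\Big)^{b}\le\Big(\frac2{\sqrt k}\Big)^{r}.$$
Thus $\sum_x\operatorname{Tr}P_2\,\Delta\tau'_x\le(2/\sqrt k)^r$.

Apply (2) to the states $\bigoplus_x\tau'_x$ and $\bigoplus_x\Delta\tau'_x$, with the projector $P_2$ and $\lambda=r\log(\sqrt k/2)$. By (26),
$$\mathsf c+1\ge0.15\,r\log(\sqrt k/2)=\frac{k\log(\sqrt k/2)}{80000\,(\mathsf t+2)^2}.$$
It follows that $(\mathsf t+\mathsf c+3)^3=\Omega(k\log k)$, uniformly over decompositions. With (21) and (22), this proves (20). ∎

## X. Summary and Discussion

### A. Summary

With quantum side information, advance knowledge can be worth a constant fraction of the $K$ output bits, even when the input and output are classical. The defective cell of Section VI achieves about $\eta K$ bits non-causally and only about $\eta^2K$ causally. Up to constants, no action-dependent channel separates the two rates of [1] by more.

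The regularized causal formula converges to the non-causal capacity. Among channels with $C_{\text{n-c}}=\mathsf R_{\text{n-c}}$, the worst order of convergence is exactly $(\log k)^{1/3}k^{-2/3}$.

### B. Open Problems

Theorem 2 does not bound the regularized capacity $C_{\text{n-c}}$. We do not know whether the square-root law holds for that capacity on measurement channels.

It would also be interesting to find the exact limiting region of the pairs $(\mathsf R_{\rm caus}/K,\ \mathsf R_{\text{n-c}}/K)$ as $K\to\infty$. For classical channels it is the diagonal. Corollary 1 locates its upper boundary in the quantum case within a constant factor.

Finally, Proposition 1(b) uses the absence of actions. With quantum actions, Alice's memory may be entangled with future environments, and the state of $S_iA_i$ given the past outputs need not be feasible. Our results leave the causal capacity of such channels undetermined.

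## Appendix A. Proof of Lemma 1

*The mean.* The unitary $e^{i\theta L_v}$ acts as $e^{-i\theta\log\sigma}$ on $S$, tensored with a unitary on the purifying systems. By (8) and (9),
$$\mathbb E\,\Phi_S=\int\nu_s(\theta)\,e^{-i\theta\log\sigma}\Big(\sum_vp_v\rho_S^v\Big)e^{i\theta\log\sigma}d\theta=\sigma.$$

*An operator bound.* We claim that $\tau_S^{v,t}\le2^t\sigma$.

Let $\Gamma$ be obtained from $\psi_v$ by replacing each nonzero Schmidt coefficient across $S:AR$ with $1$. Then $\sigma^{-1/2}\psi_v=2^{L_v/2}\Gamma$. With $F(x)=2^{-x/2}f_s(x)$, we get
$$\sigma^{-1/2}\phi_{v,t}=2^{t/2}F(t-L_v)\Gamma.$$

We have $\|F\|_2\le1$ and $\|F'\|_2\le\pi/s+(\ln2)/2\le1$. Write $F(x)=\int\tilde F(\theta)e^{i\theta x}d\theta$. By Cauchy–Schwarz and Plancherel,
$$\|\tilde F\|_1^2\le\pi\int(1+\theta^2)|\tilde F(\theta)|^2d\theta=\tfrac12\big(\|F\|_2^2+\|F'\|_2^2\big)\le1.$$

The largest Schmidt coefficient is a norm on bipartite vectors. It equals $1$ on each $e^{i\theta(t-L_v)}\Gamma$, so it is at most $1$ on $F(t-L_v)\Gamma$. Hence $\sigma^{-1/2}\tau_S^{v,t}\sigma^{-1/2}\le2^t\mathbb 1$, as claimed.

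*The variance.* Put $\delta=\|\Phi_S-\sigma\|_1$. Hölder's inequality gives $\delta\le\|\sigma^{-1/4}(\Phi_S-\sigma)\sigma^{-1/4}\|_2$. The variance of a Poisson sum is the integral of the squared summand against the intensity [21]. Together with the operator bound, this gives
$$\mathbb E\,\delta^2\le\sum_vp_v\int2^{-t-a}\operatorname{Tr}\big[\sigma^{-1/2}\tau_S^{v,t}\sigma^{-1/2}\tau_S^{v,t}\big]dt\le2^{-a}.$$

*Correcting the marginal.* With a sufficiently large reference system, a purification of $\Phi_{SA}$ can be written as $\xi=\Phi_S^{1/2}\Gamma'$, where the $S$-marginal of $\Gamma'$ is the identity. The unit vector $\zeta=\sigma^{1/2}\Gamma'$ has $S$-marginal $\sigma$. The Powers–Størmer inequality [19] gives
$$\|\xi-\zeta\|^2=\|\Phi_S^{1/2}-\sigma^{1/2}\|_2^2\le\|\Phi_S-\sigma\|_1=\delta.$$
Since $\|\xi\|\le1+\sqrt\delta$,
$$\varepsilon\le(\|\xi\|+1)\|\xi-\zeta\|\le2\sqrt\delta+\delta.$$
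Therefore $\mathbb E\varepsilon^2\le8\,\mathbb E\delta+2\,\mathbb E\delta^2\le10\cdot2^{-a/2}$. ∎

## Appendix B. Proof of Lemma 2

Fix $u$, and take $a=4\log(K+2)$. Let $\Omega=\mathcal N(\Phi)$, and let $\omega$ be the output of the encoder's feasible state, so that $\|\Omega-\omega\|_1\le\varepsilon$. Put $\Theta=\Omega+q$. Then $\operatorname{Tr}\Theta\le2+\varepsilon$, and by (10),
$$0\le\log\Theta-\log q\le(K+2+\varepsilon)\mathbb 1.$$

Using (10), the bound $D(\omega\|\Theta)\ge-\log\operatorname{Tr}\Theta$, and operator monotonicity,
$$\begin{aligned}\mathsf R_{\rm caus}+1&\ge\operatorname{Tr}\omega(\log\Theta-\log q)-\log\operatorname{Tr}\Theta\\&\ge D(\Omega\|q)-\varepsilon(K+2+\varepsilon)-\log\operatorname{Tr}\Theta.\end{aligned}$$
Lemma 1 gives $\mathbb E\varepsilon^2\le10/(K+2)^2$, and $\mathbb E\operatorname{Tr}\Theta=2$. Hence $\mathsf R_{\rm caus}\ge\mathbb E\,D(\Omega\|q)-7$.

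By (1), (9) and (7),
$$\mathbb E\,D(\Omega\|q)\ge\sum_vp_v\Big[\int D\big(\mathcal N(\tau^{v,t})\big\|q\big)\,dt-D(\rho_S^v\|\sigma)-\frac s2-a\Big].$$
For each $v$, the integrand is supported on an interval of length $\ell+s$. Convexity of $D(\cdot\|q)$ gives
$$\int D\big(\mathcal N(\tau^{v,t})\big\|q\big)\,dt\ge D\big(\mathcal N(\bar\rho^v)\big\|q\big)-\log(\ell+s).$$
Finally, average over $u$ and use $\sum p(u,v)D(\mathcal N(\bar\rho^{uv})\|q)\ge I(UV;B)_{\bar\rho}$. ∎

## Appendix C. Proof of Proposition 1

(a) Product ensembles show that $k\mathsf R^{(k)}$ is superadditive, so the limit exists and equals the supremum. A non-causal encoder can prepare any feasible state of the $k$-fold channel on each block. The HSW theorem therefore gives $C_{\text{n-c}}\ge\mathsf R^{(k)}$.

Conversely, a non-causal code of length $n$ is an ensemble of feasible states of the $n$-fold channel. If it has rate $R$ and error $\epsilon$, then Fano's inequality and the Holevo bound give $(1-\epsilon)nR\le n\mathsf R^{(n)}+1$.

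(b) Achievability follows from the HSW theorem with letter-by-letter encoding.

For the converse, let $M$ be the message and $Y^n$ the output. Just before time $i$, the pair $S_iS_{0,i}$ is in its fixed state, independently of $M$, $Y^{i-1}$ and Alice's memory. The encoder does not act on $S_i$. Thus the state of $S_iA_i$, conditioned on any value of $(M,Y^{i-1})$, is feasible. It follows that
$$I(M;Y^n)\le\sum_{i=1}^nI(MY^{i-1};Y_i)\le n\mathsf R_{\rm caus},$$
and Fano's inequality completes the proof. ∎
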